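# THE NUMBER OF POLYNOMIAL CONSTRAINTS IN A LAGRANGE REGULAR DESCRIPTION OF A POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every $n$-dimensional polytope in $R^n$ is the solution set of $n$ polynomial inequalities. We ask how many are needed, without auxiliary variables, if the Kuhn–Tucker conditions are to remain valid for every differentiable objective. For polytopes with at most $k$ facets through each vertex, $(\frac12+o(1))nk$ inequalities suffice as $n\to\infty$. When $k$ is a multiple of $n$, or $k/n\to\infty$, the constant $\frac12$ is best possible, even if real analytic constraints are allowed. In particular, some simple polytopes require $n^2/2-O(n)$ such constraints, whichever constraint qualification is used.

## 1. Introduction

Consider a nonlinear program with inequality constraints.

*Problem 1.* Maximize $f(x)$ over $x\in R^n$ subject to
$$g_\gamma(x)\le 0,\qquad \gamma=1,\dots,m.$$

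The solutions depend on the constraints only through the feasible set $S$. The existence of multipliers depends also on the functions chosen to describe $S$. A weaker constraint qualification admits more descriptions, and may therefore admit shorter ones. This paper determines the limit of that saving when $S$ is a polytope and the constraints are polynomial or analytic.

In 1971, Gould and Tolle [11] proved that a qualification of the kind introduced by Guignard [13] is necessary and sufficient for multipliers to exist for every objective. They called this property Lagrange regularity. Their qualification cannot be weakened, so a lower bound for descriptions which satisfy it applies to every constraint qualification. In 1977, Agunwamba [1] studied when regularity can be restored by adding finitely many redundant constraints.

Short descriptions have been studied without regard to multipliers. By the theorem of Bröcker and Scheiderer [7], [18], a finite system of weak polynomial inequalities in $R^n$ can be replaced by $n(n+1)/2$ of them. In 2003, Grötschel and Henk [12] observed that an $n$-dimensional polytope needs at least $n$. In 2005, Bosse, Grötschel and Henk [6] showed that $2n-1$ suffice, and suggested that short exact or approximate descriptions might open combinatorial problems to nonlinear methods. The value $n$ was attained for simple polytopes by Averkov and Henk [5], and for all polytopes by Averkov and Bröcker [4].

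If $k$ facets meet at a vertex, a regular description plainly needs $k$ constraints. It will be shown that the worst case is about $nk/2$, for large $n$ and for $k/n$ integral or large. The problem is first reduced to a coloring problem on the faces. The upper bound then comes from the principal partition of the facet normals.

The lower bound is an argument of Ramsey type, and it meets a geometric obstacle. An $n$-dimensional polytope in which every $\lfloor n/2\rfloor+1$ vertices span a face is a simplex, so complete hypergraphs of faces are unavailable above the middle dimension. We construct instead polytopes whose faces include all directed paths, with up to $n-2$ vertices, of a digraph of arbitrarily large chromatic number. The digraphs are those of Burling [8], built with the probes of Pawlik et al. [17].

The nearest earlier constructions are the linearly embedded hypergraphs of Lee and Nevo [16] and the polytopes of Dobbins and Lee [9]. They force a monochromatic face when the vertices are colored. Here faces of nearly every dimension are colored at once.

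## 2. Notation and terminology

An *$n$-polytope* is a polytope in $R^n$ with nonempty interior. Write it as
$$S=\{x: h_i(x)\le 0,\ i=1,\dots,N\},$$
with one affine function $h_i$ for each facet. It is *simple* if each vertex lies on exactly $n$ facets. Put
$$I(x)=\{i:h_i(x)=0\},\qquad \Delta=\{I(x):x\in S\},\qquad F_\sigma=\{x\in S:\sigma\subseteq I(x)\}.$$
The sets $F_\sigma$, $\sigma\in\Delta$, are the nonempty faces, and $I(x)=\sigma$ on the relative interior of $F_\sigma$. If $S$ is polar to a polytope $X$, then $\Delta$ consists of the vertex sets of the faces of $X$ other than $X$ itself.

Let $r(A)$ be the rank of $\{\nabla h_i:i\in A\}$. For $\tau\subseteq\sigma$ in $\Delta$,
$$\nabla h_i\notin\operatorname{span}\{\nabla h_j:j\in\tau\}\qquad\text{if } i\in\sigma\setminus\tau. \tag{2.1}$$
Otherwise $h_i$ would be constant on $F_\tau$, and hence zero there.

Let $T'(S,x)$ be the polar of the cone of tangents to $S$ at $x$. It is a pointed cone whose extreme rays are spanned by the vectors $\nabla h_i$, $i\in I(x)$. No two of these vectors are parallel.

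DEFINITION 1. A *description* of $S$ is a differentiable map $g:R^n\to R^m$ with $S=\{x:g(x)\le0\}$. It is *analytic* if it is real analytic near $S$. It is *regular* if, for every $x\in S$ and every objective $f$ which is differentiable at $x$ and has a local maximum over $S$ there, $\nabla f(x)$ is a nonnegative combination of the gradients of the constraints active at $x$.

The active gradients always lie in $T'(S,x)$. By the theorem of [11] and Farkas' lemma, a description is regular if and only if they generate $T'(S,x)$ at every $x\in S$.

DEFINITION 2. A *marked face* is a pair $(\sigma,i)$ with $i\in\sigma\in\Delta$. A coloring $c$ of the marked faces is *admissible* if
$$\tau\subseteq\sigma\ \text{ and }\ c(\tau,j)=c(\sigma,i)\quad\text{imply}\quad i=j. \tag{2.2}$$
The least number of colors in an admissible coloring is denoted by $\chi(S)$.

A *path* in an acyclic digraph is always directed, and is identified with its set of vertices. The chromatic number of a digraph is that of the underlying graph.

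## 3. Statement of the theorem

THEOREM.

(a) *There is an absolute constant $C$ such that every $n$-polytope with at most $k$ facets through each vertex has a regular description by at most $(\frac12+Cn^{-1/8})nk$ polynomials.*

(b) *For each $n\ge4$ there is a simple $n$-polytope for which every regular analytic description has at least $(n^2-3n+6)/2$ constraints.*

(c) *For all integers $n\ge6$ and $b\ge2$ there is an $n$-polytope, with at most $b(n-2)$ facets through each vertex, for which every regular analytic description has at least $b(n^2-7n+16)/2$ constraints.*

Let $\Lambda(n,k)$ be the least number of polynomials which suffices for a regular description of each polytope in (a). For $k\ge n\ge6$ the theorem gives
$$\Big\lfloor \frac kn\Big\rfloor\frac{n^2-7n+16}{2}\ \le\ \Lambda(n,k)\ \le\ \Big(\frac12+Cn^{-1/8}\Big)nk. \tag{3.1}$$
Thus $\Lambda(n,bn)\sim bn^2/2$ as $n\to\infty$, uniformly in the integer $b\ge1$. The same bounds hold with analytic functions in place of polynomials.

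## 4. Proof of the theorem

The first two lemmas show that the shortest regular polynomial description has either $\chi(S)$ or $\chi(S)+1$ constraints. The remaining lemmas estimate $\chi(S)$.

LEMMA 4.1. *A regular analytic description of $S$ has at least $\chi(S)$ constraints.*

*Proof.* As in [12], we look for constraints which vanish on a whole face. Say that $g_\gamma$ is *attached* to $(\sigma,i)$ if $g_\gamma=0$ and $\nabla g_\gamma$ is a multiple of $\nabla h_i$ throughout $F_\sigma$, while $\nabla g_\gamma$ is not identically zero on $F_\sigma$.

Fix $(\sigma,i)$. At each relative interior point $x$ of $F_\sigma$, the active gradients generate a cone with $\nabla h_i$ on an extreme ray. Hence, for some $\gamma$, $g_\gamma(x)=0$ and $\nabla g_\gamma(x)$ is a positive multiple of $\nabla h_i$. There are finitely many indices, so one of them serves on a set which is dense in a nonempty relatively open part of $F_\sigma$. By analyticity, $g_\gamma$ and the component of $\nabla g_\gamma$ orthogonal to $\nabla h_i$ vanish on all of $F_\sigma$. Thus $g_\gamma$ is attached to $(\sigma,i)$.

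Color each marked face by the index of an attached constraint. Suppose $g_\gamma$ is attached to $(\tau,j)$ and $(\sigma,i)$, where $\tau\subseteq\sigma$. At some point of $F_\sigma\subseteq F_\tau$, its gradient is a nonzero multiple of both $\nabla h_i$ and $\nabla h_j$. Therefore $i=j$, and the coloring is admissible. ∎

LEMMA 4.2. *There is a regular description of $S$ by $\chi(S)+1$ polynomials.*

*Proof.* Scale the $h_i$ so that $\sum h_i^2\le\frac12$ on $S$. Fix an admissible coloring $c$ with colors $1,\dots,\chi(S)$. Let $E$ be the number of marked faces, and put
$$\alpha_s=(2E)^{-s},\qquad M=2(2E)^N,\qquad q_\tau=\sum_{l\in\tau}h_l^2 .$$
For each color $\gamma$ define
$$D_{\gamma i}=\prod_{\tau:\,c(\tau,i)=\gamma}q_\tau^M,\qquad g_\gamma=\sum_i h_i\prod_{j\ne i}D_{\gamma j},$$
where $i$ and $j$ run over the marks which occur with color $\gamma$. Clearly $g_\gamma\le0$ on $S$.

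Let $x\in S$, $i\in\sigma=I(x)$ and $\gamma=c(\sigma,i)$. Then $D_{\gamma i}$ and its gradient vanish at $x$, while (2.2) gives $D_{\gamma j}(x)>0$ for $j\ne i$. Hence
$$g_\gamma(x)=0,\qquad \nabla g_\gamma(x)\text{ is a positive multiple of }\nabla h_i. \tag{4.1}$$

Next we show that these constraints exclude every $x$ for which $\varepsilon=\max_l h_l(x)$ is positive and sufficiently small. All the smallness requirements will be independent of $x$. The compact sets $\{\max_l h_l\le\varepsilon\}$ decrease to $S$, so we may assume $\sum h_l(x)^2\le1$ and $\varepsilon<1$.

Choose $i$ with $h_i(x)=\varepsilon$. The sets
$$\sigma_s=\{l:|h_l(x)|\le\varepsilon^{\alpha_s}\},\qquad s=0,\dots,N,$$
increase and contain $i$. Hence $\sigma_s=\sigma_{s+1}$ for some $s<N$. Call this set $\sigma$. By compactness, $F_\sigma$ is nonempty when $\varepsilon$ is small.

Hoffman's theorem [15] states that the distance to the solution set of a consistent linear system is at most a constant times the largest violation. Thus some $x'\in F_\sigma$ lies within $O(\varepsilon^{\alpha_s})$ of $x$. For small $\varepsilon$, each $l\in I(x')$ then satisfies $|h_l(x)|\le\varepsilon^{\alpha_{s+1}}$. It follows that $\sigma=I(x')\in\Delta$.

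Let $\gamma=c(\sigma,i)$. If $c(\tau,j)=\gamma$ and $j\ne i$, then $\tau\not\subseteq\sigma$, so $q_\tau(x)\ge\varepsilon^{2\alpha_{s+1}}$. Also $D_{\gamma i}(x)\le (N\varepsilon^{2\alpha_s})^M$. Consequently
$$g_\gamma(x)\ge\varepsilon^{1+M\alpha_s}-N^{M+1}\varepsilon^{2M\alpha_s}.$$
Since $M\alpha_s\ge2$, this is positive for small $\varepsilon$. Thus there is an $\varepsilon_0>0$ such that all points with $0<\varepsilon\le\varepsilon_0$ are excluded.

Finally, following [12] and [3], add the polynomial
$$g_0=\sum_l(1+h_l)^{2L}-N-1.$$
It is negative on $S$. For large $L$ it is positive wherever $\max_l h_l\ge\varepsilon_0$. We now have a description of $S$, and (4.1) shows that it is regular. ∎

Coloring $(\sigma,i)$ by $r(\sigma)$ and the position of $i$ in $\sigma$ is admissible by (2.1), so $\chi(S)\le nk$. A similar device is used for renaming in distributed computing [2]. To halve this bound we use the principal partition of a matroid (see [10]). The facts required are proved in the next lemma.

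For $\mu\ge0$, let $C(\sigma,\mu)$ be the largest subset $A$ of $\sigma$ which maximizes $|A|-\mu r(A)$. It exists because $r$ is submodular, so that a union of maximizers is a maximizer.

LEMMA 4.3. *Let $\tau\subseteq\sigma$ belong to $\Delta$.*

(i) *If $\mu\ge\nu\ge0$, then $C(\tau,\mu)\subseteq C(\sigma,\nu)$.*

(ii) *If $C(\tau,\mu)\ne C(\sigma,\mu)$, then $|\sigma|-|\tau|\ge\mu$.*

*Proof.* Let $A=C(\tau,\mu)$ and $B=C(\sigma,\nu)$. The optimality of $A$ and submodularity give
$$|A\setminus B|\ge\mu\,\big(r(A)-r(A\cap B)\big)\ge\nu\,\big(r(A\cup B)-r(B)\big).$$
So $A\cup B$ is a maximizer for $(\sigma,\nu)$, which proves (i).

For (ii), take $\nu=\mu$. If $B\subseteq\tau$, then $B=A$. Otherwise (2.1) gives $r(B\cap\tau)<r(B)$, and comparison of $B$ with $B\cap\tau$ yields $|B\setminus\tau|\ge\mu$. ∎

LEMMA 4.4. *If $|\sigma|\le k$ for all $\sigma\in\Delta$, then $\chi(S)\le(\frac12+O(n^{-1/8}))nk$, with an absolute implied constant.*

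*Proof.* Since $\chi(S)\le nk$, we may suppose that $n$ is large. Put $\delta=n^{-1/8}$, and let $t$ be the least integer with $(1+\delta)^{t-1}\ge\delta^{-4}$. For large $n$ we have $\delta\le\frac12$ and $t+1\le\delta^{-2}$. Define
$$\mu_0=0,\qquad \mu_u=(1+\delta)^{u-1}\delta^2k/n\quad(1\le u\le t).$$
Write $C_u(\sigma)=C(\sigma,\mu_u)$ and $C_{t+1}(\sigma)=\varnothing$. By Lemma 4.3, the layers
$$Y_u(\sigma)=C_u(\sigma)\setminus C_{u+1}(\sigma),\qquad u=0,\dots,t,$$
partition $\sigma$. For $u<t$, the optimality of $C_{u+1}$ gives $|Y_u|\le\mu_{u+1}(r(C_u)-r(C_{u+1}))$. Therefore
$$|Y_0(\sigma)|\le\delta^2k,\qquad \sum_{u=1}^{t-1}\frac{|Y_u(\sigma)|}{\mu_u}\le(1+\delta)\,r(\sigma). \tag{4.2}$$

Let $\Phi(\sigma)=(r(\sigma)+2\delta n)(|\sigma|+2\delta k)$. Suppose that $\tau\subseteq\sigma$ and $Y_u(\tau)\ne Y_u(\sigma)$. Then $r(\sigma)\ge r(\tau)+1$ by (2.1), and $|\sigma|-|\tau|\ge\mu_u$ by Lemma 4.3. Hence
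$$\Phi(\sigma)-\Phi(\tau)\ge(|\sigma|+2\delta k)+\mu_u\,(r(\tau)+2\delta n). \tag{4.3}$$
A layer can thus keep its colors until $\Phi$ has grown by this amount.

Put $W=\delta^7nk=k/\delta$. The *type* of $\sigma$ is the list of integers
$$\Big\lfloor\frac{\Phi(\sigma)}{W}\Big\rfloor,\qquad \Big\lfloor\frac{r(\sigma)}{\delta n}\Big\rfloor,\qquad \Big\lfloor\frac{|C_u(\sigma)|}{\delta^4k}\Big\rfloor\quad(0\le u\le t),$$
and its *height* is their sum. Every entry is nondecreasing in $\sigma$, so nested sets of equal height have equal type. The number of heights is at most
$$(1+2\delta)^2\delta^{-7}+\delta^{-1}+\delta^{-6}+1=(1+O(\delta))\,nk/W. \tag{4.4}$$

Fix a type and a representative $\rho$ of it. Set
$$A=|\rho|+\delta k,\qquad B=r(\rho)+\delta n,\qquad p_u=A+\mu_uB.$$
By (4.2) and the inequality $\mu_t\ge k/(\delta^2n)$, both $|Y_0(\rho)|/p_0$ and $|Y_t(\rho)|/p_t$ are at most $\delta$. For the other layers use (4.2) together with $4/p_u\le1/A+1/(\mu_uB)$. The result is
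$$\sum_{u=0}^t\frac{|Y_u(\rho)|}{p_u}\le2\delta+\frac14+\frac{1+\delta}4\le\frac12+3\delta .$$

For $\sigma$ of this type and $i\in Y_u(\sigma)$, assign to $(\sigma,i)$ the triple
$$\big(u,\ \lfloor\Phi(\sigma)/p_u\rfloor,\ \text{position of } i\text{ in }Y_u(\sigma)\big).$$
Since $p_u\ge\delta k$, the number of triples occurring in the type is at most
$$\sum_{u=0}^t\Big(\frac W{p_u}+2\Big)\big(|Y_u(\rho)|+2\delta^4k\big)\le\Big(\frac12+5\delta\Big)W+3k=\Big(\frac12+8\delta\Big)W. \tag{4.5}$$
Number the triples consecutively from $1$ within each type. Color $(\sigma,i)$ by the height of $\sigma$ and the number of its triple.

Suppose that $(\tau,j)$ and $(\sigma,i)$ have the same color and that $\tau\subseteq\sigma$. They have the same type, and so the same triple. The right side of (4.3) is at least $p_u$, while $\Phi(\sigma)-\Phi(\tau)<p_u$. Hence $Y_u(\tau)=Y_u(\sigma)$, and equality of positions gives $i=j$. The coloring is admissible, and the product of (4.4) and (4.5) is the required bound. ∎

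We next construct the polytopes for the lower bounds. Fix $d\ge4$ and put $K=d-1$. A *test function* on $R\times R^2$ is a function
$$\phi(t,y)=\langle a,y\rangle-p(t),$$
where $a_1,a_2>0$ and $p$ is a polynomial of degree at most $K-1$. It is an affine function of $(t,\dots,t^{d-2},y)\in R^d$. Test functions will supply the supporting hyperplanes.

A *diagram* is a finite acyclic digraph with a finite nonempty indexed family of vertex sets, called *probes*. Probes may be empty or equal as sets. For a probe $P$, a *$P$-path* is the empty path or a path whose last vertex is in $P$.

Assign to each vertex $v$ a point $z_v=(t_v,y_v)$. Assign to each probe $P$ a number $t_P$ and an affine map $L_P:R\to R^2$, and put $z_P=(t_P,L_P(t_P))$. The points $z_v$ and $z_P$ are called *sites*. Their first coordinates are required to be distinct.

Let $\sigma$ be a set of vertices and $L:R\to R^2$ an affine map. Let $\omega$ be a polynomial of degree $K-|\sigma|$ which is nonzero at each $t_v$, $v\in\sigma$. Define the test function
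$$\phi[a,\sigma,L,\omega](t,y)=\langle a,y-L(t)\rangle-\omega(t)q(t), \tag{4.6}$$
where $q$ is the unique polynomial of degree less than $|\sigma|$ for which (4.6) vanishes at the sites of $\sigma$. For empty $\sigma$, take $q=0$. The coefficients depend continuously on $L$, $\omega$ and the sites.

The assignment is a *layout* if it has the following three properties.

(L1) For each probe $P$, every site $(t,y)\ne z_P$ satisfies $y>L_P(t)$ in both components.

(L2) For each path $\sigma$ with $1\le|\sigma|\le K-1$, some test function vanishes at the sites of $\sigma$ and is positive at all other sites.

(L3) For each probe $P$ and each $P$-path $\sigma$ with $|\sigma|\le K-2$, there is a positive vector $a$ such that
$$\phi[a,\sigma,L_P,(t-t_P)^{K-|\sigma|}]$$
is positive at all sites other than $z_P$ and those of $\sigma$.

Property (L2) is the one we want. Property (L3) keeps in reserve a multiple zero at $t_P$, from which one zero is split off each time the path is extended. For empty $\sigma$ it follows from (L1).

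Layouts are preserved by positive scalings of the three coordinates, and by the maps $(t,y)\mapsto(t-t_0,y-L(t))$ with $L$ affine. In working with one probe $P$ we may therefore assume $t_P=0$ and $L_P=0$.

To *substitute* a second diagram into a probe $P$ is to form the disjoint union of the two digraphs and replace $P$ by the probes $P\cup Q$, one for each probe $Q$ of the second diagram. To *cap* $P$ is to add a vertex $w$, with an arc to it from every vertex of $P$, and replace $P$ by the probe $\{w\}$.

LEMMA 4.5. *If two diagrams have layouts, so does the result of substituting the second into a probe $P$ of the first.*

*Proof.* Assume $t_P=0$ and $L_P=0$. For small $\delta>0$, transform the second layout by
$$(t,y_1,y_2)\mapsto(\delta t,\ \delta^{3/2}y_1,\ \delta^Ky_2).$$
Give the probe $P\cup Q$ the transformed data of $Q$, namely $\delta t_Q$ and
$$L_Q^\delta(t)=\big(\delta^{3/2}L_{Q,1}(t/\delta),\ \delta^KL_{Q,2}(t/\delta)\big).$$
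Discard $z_P$. Call the remaining sites of the first layout *old* and the transformed sites *new*. As $\delta\to0$, the new sites tend to $z_P=0$ and the coefficients of $L^\delta_Q$ tend to $0$. Hence, for small $\delta$, the first coordinates are distinct and (L1) holds.

The functions supplied by the first layout for (L2), and for (L3) at probes other than $P$, are positive at $z_P$. They are therefore positive at the new sites, and may be retained.

A function $\langle a,y\rangle-p(t)$ supplied by the second layout becomes, after transformation and multiplication by $\delta^K$,
$$a_1\delta^{K-3/2}y_1+a_2y_2-\delta^Kp(t/\delta).$$
This has the required form and the required signs at the new sites. It tends to $a_2y_2$, which is positive at the old sites by (L1). Thus all paths of the second digraph are provided for.

There remains (L3) for the probe $P\cup Q$ and a $P$-path $\sigma$. Let $J=K-|\sigma|\ge2$, and let $\phi[a,\sigma,0,t^J]$ be the function from the first layout. The function
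$$\phi[a,\sigma,L_Q^\delta,(t-\delta t_Q)^J]$$
converges to it, and so is positive at the old sites outside $\sigma$. Its polynomial $q$ in (4.6) has bounded coefficients. At the image of a site $(t,y)\ne z_Q$ of the second layout, its value is therefore
$$a_1\delta^{3/2}\big(y_1-L_{Q,1}(t)\big)+O(\delta^2),$$
which is positive for small $\delta$ by (L1). Only finitely many conditions have been imposed on $\delta$, so they can be met together. ∎

LEMMA 4.6. *If a diagram has a layout, so does the result of capping a probe $P$.*

*Proof.* Assume $t_P=0$ and $L_P=0$, and give these data to the new probe $\{w\}$. Provisionally let $z_w=(\delta,0,0)$, with $\delta>0$ small. Since $z_w$ is near $z_P$, property (L2) persists for the old paths, and (L1) and (L3) persist for the other probes.

Every new path has the form $\sigma w$, where $\sigma$ is a $P$-path. Suppose $|\sigma|\le K-2$, let $J=K-|\sigma|$, and take $a$ from (L3). Uniqueness of interpolation gives
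$$\phi[a,\sigma w,0,t^{J-1}]=\phi[a,\sigma,0,t^{J-1}(t-\delta)]. \tag{4.7}$$
The right side tends to $\phi[a,\sigma,0,t^J]$ as $\delta\to0$. Fix $\delta$ so small that each function (4.7) is positive at all sites other than $z_P$ and those of $\sigma w$.

Now move $z_w$ to $(\delta,\eta,\eta)$, with $\eta>0$ small, and recompute the left side of (4.7). All the strict inequalities persist. Thus (L1) and (L3) hold for the new probe.

To obtain (L2) for $\sigma w$, note that $\phi[a,\sigma w,0,t^{J-1}]$ vanishes at $z_P$, because $J\ge2$. Add to it a small positive multiple of $\prod_{v\in\sigma w}(1-t/t_v)$. This polynomial has degree at most $K-1$, vanishes at the sites of $\sigma w$, and equals $1$ at $z_P$. ∎

LEMMA 4.7. *For each $d\ge4$ there are acyclic digraphs $G$ of arbitrarily large chromatic number with the following property. The vertices of $G$ are the vertices of a simplicial $d$-polytope, and every path of $G$ with at most $d-2$ vertices is the vertex set of a face.*

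*Proof.* The diagram with no vertices and one probe has a layout. So does the diagram with no vertices and two probes: take $t_\pm=\pm1$ and $L_\pm(t)=(\pm2t-1)(1,1)$. Substituting the latter into a probe duplicates that probe.

We now follow Burling's recursion [8], [17]. Let $B_1$ be obtained by capping the probe of the first of these diagrams. Given $B_j$, form $B_j^+$ by duplicating each probe $Q$ and capping one copy with a vertex $w_Q$. Form $B_{j+1}$ by substituting a separate copy of $B_j^+$ into each probe of $B_j$. By Lemmas 4.5 and 4.6, every $B_j$ has a layout.

We claim that every proper vertex coloring of $B_j$ uses at least $j$ colors on some probe. This is clear for $j=1$. In $B_{j+1}$, choose by induction a probe $P$ of the outer $B_j$ with at least $j$ colors. Choose such a probe $Q$ also in the copy of $B_j$ placed in $P$. Either $P\cup Q$ has at least $j+1$ colors, or $P$ and $Q$ have the same $j$ colors. In the second case $w_Q$ has a further color, and $P\cup\{w_Q\}$ has $j+1$. This proves the claim.

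Let $G$ be the digraph of $B_j$, with $j>d$. From a layout define
$$x_v=(t_v,t_v^2,\dots,t_v^{d-2},y_v)\in R^d.$$
By (L2), for each nonempty path with at most $d-2$ vertices, some affine function vanishes at its points and is positive at all other $x_v$. The points of the path are affinely independent, since the $t_v$ are distinct. Hence such functions still exist after any sufficiently small displacement of the $x_v$.

Displace the points into general position and take their convex hull. This is a simplicial $d$-polytope, and the paths with one vertex show that every $x_v$ is a vertex of it. ∎

The last lemma is the iterated form of the arc-coloring argument of Harner and Entringer [14].

LEMMA 4.8. *For $\ell\ge2$ and $q\ge1$ there is a number $R(\ell,q)$ with the following property. Let an acyclic digraph have chromatic number greater than $R(\ell,q)$, and let its paths with $\ell-1$ vertices be divided into $q$ classes. Then there is a path $v_1\cdots v_\ell$ such that $v_1\cdots v_{\ell-1}$ and $v_2\cdots v_\ell$ lie in the same class.*

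*Proof.* Take $R(2,q)=q$ and $R(\ell,q)=R(\ell-1,2^q)$. The case $\ell=2$ is immediate. For $\ell>2$, label each path with $\ell-2$ vertices by the set of classes of its extensions by one final vertex. By induction there is a path $v_1\cdots v_{\ell-1}$ for which $v_1\cdots v_{\ell-2}$ and $v_2\cdots v_{\ell-1}$ have the same label. The class of $v_1\cdots v_{\ell-1}$ belongs to the first label, and hence to the second. This supplies $v_\ell$. ∎

The theorem can now be assembled. Part (a) follows from Lemmas 4.2 and 4.4.

For (b), put $d=n$ and $b=1$. For (c), put $d=n-2$. In both cases let
$$\ell=d-2,\qquad m_0=b\,\frac{\ell(\ell-1)}2+bd=b\,\frac{d^2-3d+6}2 .$$
Thus $m_0$ is the asserted lower bound. By Lemma 4.7, choose $G$ with chromatic number greater than $R\big(\ell,m_0^{\,b\ell(\ell-1)/2}\big)$. Let $X_0\subset R^d$ be its polytope, with vertices $x_v$. For (b), take $X=X_0$.

For (c), choose for each $v$ distinct points $p_{v,1},\dots,p_{v,b}\in R^2$, each a vertex of their convex hull. Let $X\subset R^n$ be the convex hull of all the points $(x_v,p_{v,e})$. Each of these is a vertex of $X$.

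We may arrange that no hyperplane
$$\langle\alpha,x\rangle+\langle\beta,p\rangle=\kappa,\qquad \beta\ne0,$$
contains $n+1$ of them. Indeed, these hyperplanes form an $n$-dimensional family, and each confines each of $n+1$ specified points $p_{v,e}$ to a line. The bad choices of those points therefore have dimension at most $2n+1$ in $R^{2n+2}$, and a small displacement avoids them.

There are at least $2(d+1)>n$ vertices, and the $x_v$ affinely span $R^d$, so $X$ is $n$-dimensional. A facet with $\beta\ne0$ has at most $n\le bd$ vertices. A facet with $\beta=0$ lies over a proper face of $X_0$, and has at most $bd$ vertices.

In both cases, move the origin to the interior of $X$ and let $S$ be its polar. Then $S$ is simple in case (b), and has at most $b(n-2)$ facets through each vertex in case (c). The facets of $S$ are indexed by the pairs $(v,e)$. If $\sigma$ is the vertex set of a proper face of $X_0$, then $[\sigma]=\sigma\times\{1,\dots,b\}$ belongs to $\Delta$.

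Suppose that $c$ is an admissible coloring for $S$ with fewer than $m_0$ colors. Classify each path $v_1\cdots v_{\ell-1}$ by the list of colors
$$c\big([v_1\cdots v_j],(v_s,e)\big),\qquad 1\le s\le j\le\ell-1,\quad 1\le e\le b.$$
Lemma 4.8 gives a path $v_1\cdots v_\ell$ such that, for all these indices,
$$c\big([v_1\cdots v_j],(v_s,e)\big)=c\big([v_2\cdots v_{j+1}],(v_{s+1},e)\big). \tag{4.8}$$

The color in (4.8) cannot be given to any marked face $(\sigma,i)$ with $\sigma\supseteq[v_1\cdots v_{j+1}]$. For (2.2) would force $i$ to equal both $(v_s,e)$ and $(v_{s+1},e)$. Hence the colors (4.8) belonging to different values of $j$ are different. For fixed $j$, the $bj$ colors are distinct, again by (2.2). This accounts for $b\ell(\ell-1)/2$ colors.

Finally, let $\rho$ be the vertex set of a facet of $X_0$ containing the whole path. The $bd$ marked faces $([\rho],i)$ have distinct colors, none of which occurs in (4.8). So $c$ uses at least $m_0$ colors, a contradiction. Therefore $\chi(S)\ge m_0$, and Lemma 4.1 gives (b) and (c). ∎

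## 5. Remarks

*Remark 1.* An analytic description with fewer than $\chi(S)$ constraints fails for quite ordinary objectives. There is a nonempty open set of points $z$ for which the problem of finding the point of $S$ nearest to $z$ has no multipliers at its solution.

To see this, note from the proof of Lemma 4.1 that some marked face $(\sigma,i)$ has no attached constraint. By analyticity, there is a nonempty open part of the relative interior of $F_\sigma$ on which the active constraints do not change, and on which each active gradient is either identically zero or nowhere a multiple of $\nabla h_i$. Since $\nabla h_i$ spans an extreme ray of $T'(S,x)$, we can shrink this part and find a vector $e$ such that $\langle e,\nabla h_i\rangle>0$, while $\langle e,\nabla g_\gamma(x)\rangle\le0$ there for all active constraints.

Take $x$ in this part and $y\in T'(S,x)$ with $\langle e,y\rangle>0$. The point of $S$ nearest to $z=x+y$ is $x$, and $y$ is not a nonnegative combination of active gradients. These points $z$ form a set with nonempty interior, because $T'(S,x)$ spans the orthogonal complement of the directions of the face.

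*Remark 2.* For a simple polytope, coloring by rank and position uses at most $n(n+1)/2$ colors. With Lemma 4.2 and part (b), this gives $\Lambda(n,n)=n^2/2+O(n)$. The exact value is not determined here.

If $k/n$ tends to a finite nonintegral limit $\theta>1$, the two sides of (3.1) differ asymptotically by the factor $\theta/\lfloor\theta\rfloor<2$. The order of $\Lambda(n,k)$ is then still $nk$, but the constant is left open.

*Remark 3.* Analytic equality constraints cannot shorten a regular description, since they vanish identically near $S$ and contribute no gradients. Analyticity enters the lower bounds through Lemma 4.1. They are not asserted for constraints which are merely smooth, for formulations with auxiliary variables, or for problems with an additional abstract constraint $x\in D$.

The polytopes in (b) and (c) have a number of facets of tower type in $n$, and the polynomials of Lemma 4.2 have very high degree. No attempt has been made to minimize either quantity.
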